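# A One-Induction Proof of Kvaternik's Theorem on Semiglobal, Practical, Asymptotic Stability

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short, self-contained proof of Kvaternik's Lyapunov theorem on the semiglobal, practical, asymptotic stability (SPAS) of a compact set for gain-parametrized, discrete-time systems whose trajectories start in a closed, convex constraint set. The hypothesis is invoked once, and a single inequality, proved by induction, yields both stability and attractivity. The proof gives the same explicit threshold radius for both properties. Over all dynamics allowed by the theorem, continuous or not, this radius cannot be reduced. In particular, the attraction radius announced in the original paper is too small in general.

## I. Introduction

We give a simpler proof of the main theorem of Kvaternik [1, Theorem II.1], which is also stated in [2, Appendix A]. The theorem concerns a family of discrete-time systems and a Lyapunov function $V$ for a compact set $\mathcal A$. It assumes that suitable gains make $V$ decrease on an arbitrarily wide shell around $\mathcal A$, while increasing by arbitrarily little in the ball that the shell surrounds. It concludes that $\mathcal A$ is SPAS.

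The only earlier proof of this theorem that we know is the one in [1]. It builds nested balls and sublevel sets in three constructions, which together involve ten extremal problems. It then proves an invariance claim, applies it twice with different data, and adds a separate argument for entry into a small ball.

Our proof uses two monotone functions and one estimate,

$$V(\xi(t))\le\max\{c,\;V(\xi(0))-t\gamma\}.$$

The estimate keeps the trajectory in the region where the hypotheses apply, so no separate invariance result is needed. Stability is the case $V(\xi(0))\le c$, and attractivity is the case of large $t$. The hypotheses on $V$ and on the dynamics are those of [1].

The estimate also shows that trajectories *remain* near $\mathcal A$ once they arrive. The attractivity argument in [1] shows only that they arrive, and the threshold $\check\rho_a=\epsilon_o$ given there is incorrect in general (Example III.1). The theorem itself asks only for some threshold, and we obtain the best one. Like the proof in [1], ours treats initial states in the constraint set. Example III.3 shows that this restriction cannot be dropped.

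The ingredients are classical. The two cases in our induction step are those of the invariance argument in [1], which follows Agarwal [3, §5.14]. Bounding a trajectory by the maximum of a decaying term and a constant is a standard device in sampled-data control; see Nešić, Teel and Kokotović [4] and Nešić and Loría [5, Definition 1]. Practical stability is also obtained by iterating one inequality in [6, Theorem 1], but under quadratic bounds on $V$ that are unavailable here. Our contribution is a choice of constants under which one such estimate proves the whole theorem, with the optimal radius.

Section II contains the definitions and the theorem. The examples of §III show the limits of its conclusion. The proof, in §IV, uses neither these examples nor the remarks of §II. Section V concludes.

*Notation and Preliminaries.* Throughout, $\mathcal A\subset\mathbb R^n$ is nonempty and compact, and $d(\xi)$ is the Euclidean distance from $\xi$ to $\mathcal A$. We write $\bar B_s(S)$ and $B_s(S)$ for the points whose distance from $S$ is at most $s$ and less than $s$, respectively. A function $V:\mathbb R^n\to[0,\infty)$ is *positive definite* with respect to $\mathcal A$ if its zero set is $\mathcal A$. It is *radially unbounded* if $V(\xi)\to\infty$ as $d(\xi)\to\infty$. Time runs over $\mathbb N=\{0,1,\dots\}$, and $\Delta V(\xi)=V(\xi^+)-V(\xi)$, where $\xi^+$ is the successor of $\xi$.

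## II. Semiglobal, Practical, Asymptotic Stability

Let $\Xi\subset\mathbb R^n$ be a closed, convex set containing $\mathcal A$, and let $\mathbf P_\Xi$ be the projection onto it. For each gain $\pi\in\mathbb R^p$, a map $f(\cdot\,;\pi):\mathbb R^n\to\mathbb R^n$, not necessarily continuous, defines the system

$$\xi^+=\mathbf P_\Xi\big[f(\xi;\pi)\big].\tag{1}$$

A *trajectory* is a solution of (1) with $\xi(0)\in\Xi$, so it lies in $\Xi$ at all times. Gain sets are understood to be nonempty. With these conventions, the definitions of [1] read as follows.

**Definition II.1.** The set $\mathcal A$ is *practically stable* if there is a threshold $\check\rho_s>0$ with the following property. Each $\rho_s>\check\rho_s$ admits a number $\delta>0$ and a gain set $P_s$ such that, for $\pi\in P_s$, every trajectory starting in $\bar B_\delta(\mathcal A)$ stays in $\bar B_{\rho_s}(\mathcal A)$.

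**Definition II.2.** Fix $\pi$. A compact set $S$ is *uniformly attractive* on a compact set $\Omega$ if each $\varepsilon>0$ with $\bar B_\varepsilon(S)\cap\Xi\subset\Omega\cap\Xi$ admits a time $T\in\mathbb N$ from which all trajectories starting in $\Omega$ lie in $\bar B_\varepsilon(S)$.

**Definition II.3.** The set $\mathcal A$ is *semiglobally, practically attractive* if there is a threshold $\check\rho_a>0$ with the following property. Each pair $\sigma>\rho_a>\check\rho_a$ admits a gain set $P_a$ such that, for $\pi\in P_a$, the ball $\bar B_{\rho_a}(\mathcal A)$ is uniformly attractive on $\bar B_\sigma(\mathcal A)$.

**Definition II.4.** The set $\mathcal A$ is *SPAS* if it satisfies Definitions II.1 and II.3.

**Theorem II.1.** Let $V$ be continuous, positive definite and radially unbounded with respect to $\mathcal A$, and let $\epsilon_o\ge0$. Assume that all positive $\sigma_o,\rho_o,b_o$ with $\sigma_o>\epsilon_o+\rho_o$ admit a gain set $P_o$ and a continuous $W:\mathbb R^n\to\mathbb R$ such that, for every $\pi\in P_o$:

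- **P1:** $W>0$ on the shell $K=\Xi\cap\big(\bar B_{\sigma_o}(\mathcal A)\setminus B_{\epsilon_o+\rho_o}(\mathcal A)\big)$;
- **P2:** $\Delta V\le -W$ on $K$;
- **P3:** $\Delta V\le b_o$ on $\Xi\cap\bar B_{\epsilon_o+\rho_o}(\mathcal A)$.

Then $\mathcal A$ is SPAS for (1).

More precisely, define for $s\ge0$

$$\ell(s)=s+\max\{V(\xi):\ \xi\in\Xi,\ d(\xi)\le\epsilon_o+s\},\tag{2}$$

$$R(s)=\max\{d(\xi):\ \xi\in\Xi,\ V(\xi)\le\ell(s)\},\tag{3}$$

and put $r=\inf_{s>0}R(s)$. Whenever $\sigma>\rho>r$, one of the sets $P_o$ serves as both $P_s$ and $P_a$ for $\rho_s=\rho_a=\rho$. Hence any positive number that is at least $r$ is a threshold in both Definitions II.1 and II.3. $\square$

*Remark II.1 (The value of $r$).* We have $r=R(0)$. Indeed, $R$ is nondecreasing, so $r\ge R(0)$. For the reverse inequality, let $x_k$ and $y_k$ attain the maxima in (2) and (3) for $s=1/k$. These sequences are bounded, so along a subsequence they converge to points $x,y\in\Xi$. In the limit, $d(x)\le\epsilon_o$, $V(y)\le V(x)\le\ell(0)$ and $d(y)=r$. Thus $r\le R(0)$.

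In particular, $r=0$ when $\epsilon_o=0$, so that $\rho$ may be arbitrarily small. If $V$ is a strictly increasing function of $d$, then $r\le\epsilon_o$, and the attraction radius announced in [1] is valid. In general, $r$ comes from enclosing the $\epsilon_o$-ball in a sublevel set of $V$, and that set in a ball, all within $\Xi$. The stability threshold in [1] is built by making this enlargement twice. $\diamondsuit$

*Remark II.2 (Dependence on the gain).* The proof fixes $\pi$ before it uses $W$. Hence $W$ may depend on $\pi$, as it does in [1, Example III.1]. When it does not, the time $T$ is uniform over $P_o$. The proof also applies unchanged to difference inclusions on $\Xi$, provided P2 and P3 hold for every admissible successor. $\diamondsuit$

## III. Examples

The first two examples concern the threshold, and the third concerns the initial states. In each, the gain is a scalar.

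**Example III.1 (The threshold $\epsilon_o$ can fail).** Take $\Xi=\mathbb R$, $\mathcal A=\{0\}$, $\epsilon_o=1$ and $V(\xi)=\max\{\xi,-\xi/2\}$, so that $r=2$. Put $N=\max\{2,\lceil\pi\rceil\}$. Let $f(\cdot\,;\pi)$ be the continuous function that vanishes outside $[-1,2]$ and interpolates linearly between

$$(-1,0),\quad \big(0,\tfrac1N\big),\quad \big(1-\tfrac1N,1\big),\quad (1,-2),\quad (2,0).$$

On $[-1,0]$ we have $V(\xi^+)\le1/N$. On $[0,1-1/N]$ we have $\Delta V=1/N$. On $[1-1/N,1]$ we have $V(\xi^+)\le1\le V(\xi)+1/N$. Finally, $\Delta V=2-2\xi$ on $[1,2]$, and $\Delta V=-V$ outside $(-1,2)$. Therefore P1–P3 hold with $W(\xi)=(|\xi|-1)/2$ and $P_o=[1/b_o,\infty)$.

For every gain, however, the system has the periodic trajectory

$$0,\ \tfrac1N,\ \tfrac2N,\ \dots,\ 1,\ -2,\ 0,\ \dots$$

So Definition II.3 fails for every threshold below $2$, including $\epsilon_o=1$. $\diamondsuit$

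**Example III.2 (The threshold $r$ is optimal).** Let $\Xi$, $\mathcal A$, $V$ and $\epsilon_o$ be any data as in the theorem, with $r>0$. By Remark II.1, there are $u,v\in\Xi$ with $d(u)\le\epsilon_o$, $V(v)\le V(u)$ and $d(v)=r$. If $r\le\epsilon_o$, choose $u=v$. In either case $V(u)>0$, so $u\notin\mathcal A$.

Let $a$ be a point of $\mathcal A$ nearest to $u$, and let $N=\max\{2,\lceil\pi\rceil\}$. The points

$$x_k=a+\tfrac kN(u-a),\qquad 0\le k\le N,$$

are distinct and lie in $\Xi\cap\bar B_{\epsilon_o}(\mathcal A)$. Let $f$ send $x_k$ to $x_{k+1}$ for $k<N$, send $u$ to $v$ if $r>\epsilon_o$, and send every other point to $a$.

Outside $\bar B_{\epsilon_o}(\mathcal A)$ we have $\Delta V=-V$, which gives P1 and P2 with $W=V$. The increment $\Delta V$ can be positive only at $x_0,\dots,x_{N-1}$. Since $V$ is uniformly continuous on the segment $[a,u]$, P3 holds for all large $\pi$.

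For every gain, the trajectory from $a\in\mathcal A$ is periodic and passes through $v$. Neither Definition II.1 nor Definition II.3 can therefore hold with a threshold below $r$. $\diamondsuit$

**Example III.3 (Initial states outside $\Xi$).** As printed in [1], Definition II.2 does not require $\xi(0)\in\Xi$, although the proof there does. The requirement is necessary, because P1–P3 say nothing about $f$ outside $\Xi$.

To see this, take $\Xi=[0,\infty)$, $\mathcal A=\{0\}$ and $V(\xi)=|\xi|$. For all gains, let $f(\xi)=\xi/2$ for $\xi\ge0$ and $f(\xi)=-1/\xi$ for $\xi<0$. The hypotheses hold with $\epsilon_o=0$ and $W=V/2$. But $\xi(0)=-1/k$ gives $\xi(t)=2^{1-t}k$ for $t\ge1$, so no single $T$ serves all initial states in $[-\sigma,\sigma]$.

The requirement can be removed if $f$ is bounded on bounded sets, uniformly in the gains. In that case one step carries $\bar B_\sigma(\mathcal A)$ into $\Xi\cap\bar B_{\sigma'}(\mathcal A)$ for some $\sigma'\ge\sigma$ independent of $\pi$, and the theorem applies with $\sigma'$. $\diamondsuit$

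## IV. Proof of Theorem II.1

### 1) Preliminaries

The maxima in (2) and (3) are taken over compact sets containing $\mathcal A$, so they exist. Both $\ell$ and $R$ are nondecreasing.

Given $\sigma>\rho>r$, choose $\eta\in(0,\sigma)$ with $R(\eta)\le\rho$. Take $P_o$ and $W$ from the hypothesis, applied with

$$\rho_o=b_o=\eta,\qquad \sigma_o=R(\sigma)+\epsilon_o+\sigma.$$

Fix $\pi\in P_o$. The shell $K$ is compact, so by P1 there is a $\gamma>0$ with $W\ge\gamma$ on $K$.

**Claim IV.1.** Every trajectory with $V(\xi(0))\le\ell(\sigma)$ satisfies

$$V(\xi(t))\le\max\{\ell(\eta),\;V(\xi(0))-t\gamma\}\qquad\text{for all }t\in\mathbb N.\tag{4}$$

*Proof.* The case $t=0$ is clear. Suppose (4) holds at time $t$. Then $V(\xi(t))\le\ell(\sigma)$, so $d(\xi(t))\le R(\sigma)\le\sigma_o$.

If $d(\xi(t))\le\epsilon_o+\eta$, then P3 and (2) give

$$V(\xi(t+1))\le V(\xi(t))+\eta\le\ell(\eta).$$

Otherwise $\xi(t)\in K$, and P2 gives

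$$V(\xi(t+1))\le V(\xi(t))-\gamma.$$

In both cases, (4) holds at time $t+1$. $\diamondsuit$

### 2) Practical Stability

Let $\delta=\epsilon_o+\eta$. If $d(\xi(0))\le\delta$, then $V(\xi(0))\le\ell(\eta)\le\ell(\sigma)$. By (4), $V(\xi(t))\le\ell(\eta)$ for all $t$, and hence $d(\xi(t))\le R(\eta)\le\rho$. This is Definition II.1, in which any $\sigma>\rho$ may be used.

### 3) Semiglobal, Practical Attractivity

Let $T=\lceil\ell(\sigma)/\gamma\rceil$. If $d(\xi(0))\le\sigma$, then $V(\xi(0))\le\ell(\sigma)$. By (4), $V(\xi(t))\le\ell(\eta)$ for all $t\ge T$, and hence $d(\xi(t))\le R(\eta)\le\rho$. This is Definition II.3, with the same $T$ for every $\varepsilon$. The proof is complete. $\square$

*Remark IV.1.* The entry property argued in [1] also follows. Outside $\bar B_{\epsilon_o+\eta}(\mathcal A)$, each step of a trajectory in Claim IV.1 lowers $V$ by at least $\gamma$. Since $V\ge0$, the trajectory visits that ball infinitely often, and $\eta$ may be chosen as small as desired. By Example III.1, it need not stay there. $\diamondsuit$

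## V. Conclusions

For trajectories starting in the constraint set, Kvaternik's SPAS theorem follows from one application of its hypothesis and one induction with two cases. The same gain set gives stability and attractivity at any prescribed radius above $r=R(0)$. No smaller threshold is valid for all systems that satisfy the hypotheses with the given $\Xi$, $\mathcal A$, $V$ and $\epsilon_o$.
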